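# From Chance to an Adversary: The Optimal Regret Exponent for Repeated Play with Finitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a repeated game with payoffs in $[0,1]$, an arbitrary set of actions, and $K$ possible outcomes. Suppose that for some $0<\alpha<1$, expected regret $O(t^\alpha)$ is attainable at every horizon $t$ when the outcomes are i.i.d. We prove that regret $T^{1/(2-\alpha)}$ is then attainable against every sequence of $T$ outcomes, up to a factor polylogarithmic in $KT$. The exponent is optimal: for every large $T$, some such game with $K\le T$ forces this regret, up to logarithmic factors.

Thus an adversary can turn regret $\sqrt T$ into $T^{2/3}$, and no more. Likewise, it can turn logarithmic regret into roughly $\sqrt T$. The latter already happens in portfolio management without junk bonds, when the number of assets is very large.

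The upper bound is attained by a variant of "Follow the Leader" that uses a statistical learning rule as a black box. It needs neither curvature nor uniform convergence. It is not computationally efficient.

## 1 Introduction

In repeated play, as formulated by Hannan [Han57], a player picks an action and Nature then picks one of $K$ outcomes. We identify an action with its vector of payoffs $a\in[0,1]^K$. Since mixed actions are allowed, the actions form a convex set $A$. After $T$ rounds the player's *regret* is

$$R\;\triangleq\;\max_{a\in A}\sum_{t=1}^T a(z_t)-\sum_{t=1}^T a_t(z_t).$$

The attainable regret depends on the game. For linear payoffs it is typically of order $\sqrt T$. Agarwal and Hazan [AH05] showed that for a class of curved payoffs, including portfolio management without junk bonds, it is $O(\log T)$. Their algorithm, SMOOTH PREDICTION, follows the leader after adding a logarithmic barrier.

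The same two rates appear when Nature draws her outcomes independently from an unknown distribution. This agreement has often been observed, and explaining it was the aim of [AABR09]. One direction is classical: an online algorithm yields a statistical learning rule with the same rate [CCG04]. This paper concerns the converse.

*If a game is easy against chance, how hard can it be against an adversary?*

SMOOTH PREDICTION shows that the two opponents can differ greatly for a given algorithm. With a suitable constant barrier weight, its expected regret on every i.i.d. market of $n$ assets is $O(n\log T)$ [AO27]. On arbitrary markets its regret can be exponential in $n$ [ZAK22]. Here the algorithm is at fault, since others achieve $O(n\log T)$ on all markets [Cov91, JOG22, JSS26]. We ask how much can be lost when the game itself is at fault.

Some dependence on $K$ is unavoidable, as learning a threshold on $K$ points shows [Lit88]. In binary classification a factor polylogarithmic in $K$ is the whole price. One might expect the same in every game. We show that this is false, and we find the true price.

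### 1.1 Our Results

Suppose that $m$ i.i.d. outcomes suffice to find an action whose expected payoff is within $(B/m)^{1/p}$ of optimal, for every $m$ and every distribution. Here $B,p\ge1$. We give an algorithm whose average regret against every sequence is at most

$$(B/T)^{1/(p+1)},$$

up to a constant depending on $p$ and a factor polylogarithmic in $KT$. For every $p$ and $B$, and every sufficiently large $T$, we construct a game with $K\le T$ in which this is optimal up to logarithmic factors. So if accuracy $\delta$ costs $B\delta^{-p}$ samples, then in the worst case it costs about $B\delta^{-(p+1)}$ rounds of adversarial play.

In terms of regret the results read as follows. The last column omits factors polylogarithmic in $KT$, and each of its entries is both an upper and a lower bound.

| Regret against i.i.d. outcomes, at all horizons $t$ | Worst possible regret against an adversary |
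|---|---|
| $O(\log t)$ | $T^{1/2}$ |
| $O(t^{1/2})$ | $T^{2/3}$ |
| $O(t^{\alpha})$, $0<\alpha<1$ | $T^{1/(2-\alpha)}$ |

The gap in the first row occurs in a market with price relatives in $[\frac12,1]$ and only $O(\sqrt T)$ kinds of trading day. The upper bound also extends to *smoothed* adversaries, whose distributions have density at most $1/\sigma$ with respect to a known one. There $\log(KT)$ is replaced by $O(\log(T/\sigma))$, however large the finite outcome set is.

### 1.2 Connection to "Follow The Leader"

A learning rule compresses the leader. If we run it on a suitable set of $m$ rounds, we obtain an action nearly as good as the best action in hindsight [DMY16]. So the player need only compete with $K^m$ candidates. Exponential weights over these candidates gives average regret of order $(B\log K/T)^{1/(p+2)}$, which is the best bound for arbitrary games that we can derive from earlier work. For mixable payoffs, such as those of portfolio management, aggregation [Vov98] already improves $p+2$ to $p+1$.

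Without curvature we use a new property of the leader. Its payoff on an unseen round can be predicted from its payoffs on a few other rounds, with absolute error governed by the learning rate. This holds even when $A$ has no small cover. We chain these predictions over all sample sizes, and follow the leader with one entropy term for each link of the chain.

### 1.3 Other related work

For classification on a finite domain, the statistical rate carries over by Sauer's lemma and exponential weights. Kakade and Kalai [KK05] give an efficient conversion with regret $T^{3/4}$. Smoothed adversaries are treated in [HRS21, BDGR22]. All these results use the VC or fat-shattering dimension. In general games, learnability does not imply uniform convergence [SSSS10], so these dimensions are not available.

Several of our tools have precedents. Claim 1 iterates a subsampling argument of [SSSS10]. Claim 2 uses the relation between absolute-loss prediction and Rademacher averages [CL99, CS11]. Chaining was used for online prediction in [CL99, GG15], and second-order corrections in [CMS07, SL14]. Appendix B adapts the coupling of [HRS21]. The lower bound is assembled from the pseudospherical scoring rule (see [GR07]).

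## 2 Notation and Theorem Statements

A *game* is a compact convex set $A\subseteq[0,1]^K$. A game given by pure actions is identified with the closed convex hull of their payoff vectors. For $w\in\mathbb R_+^K$ let
$$\psi(w)=\max_{a\in A}a\cdot w .$$
We write $N_t$ for the vector of outcome counts after $t$ rounds, so that $R=\psi(N_T)-\sum_t a_t(z_t)$. Let $V_T$ be the least regret that an algorithm can guarantee on all sequences.

Throughout, $T\ge2$ and $\lambda=\log(K(T+1))$. The letters $C,c$ denote positive absolute constants, and $C_p$ a constant depending only on $p$. Their values may change from line to line.

Let $\varepsilon$ be a nonincreasing function on the positive integers. The game is *learnable at rate $\varepsilon$* if for every $m$ there is a map $h_m:[K]^m\to A$ such that, for every distribution $P$ on $[K]$,
$$\psi(P)-\mathbb E_{S\sim P^m}\big[h_m(S)\cdot P\big]\le\varepsilon(m).$$
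A randomized rule can be replaced by its mean. We set
$$\Gamma(k)=1+\sum_{s=1}^k\varepsilon(s).$$
Note that $\Gamma(k)/k$ is nonincreasing.

Learning rates and i.i.d. regret are related in both directions. If an algorithm has expected regret at most $r$ over $m$ rounds against every i.i.d. source, the average of its plays is a learning rule with error at most $r/m$. Conversely, rate $\varepsilon$ gives expected i.i.d. regret at most $5\Gamma(t)$ at every horizon $t$, as shown after Claim 1.

### 2.1 Chained Prediction

Fix $m=2^J\le T$, and let $\mathcal H=\{h_m(S):S\in[K]^m\}$. Lemma 7 below supplies finite sets $\mathcal G_k\subseteq[0,1]^K$, with $\mathcal G_1$ a singleton. Their members need not be actions. A *chain* is a tuple
$$(g_0,\dots,g_J,g_{J+1})\in\mathcal G_1\times\mathcal G_2\times\mathcal G_4\times\dots\times\mathcal G_m\times\mathcal H .$$
Its *links* are $d_j=g_{j+1}-g_j$ for $0\le j\le J$. For a distribution $\mu$ on chains, let $\mu^j$ be the law of $d_j$ and let $\mathrm{Ent}(\mu^j)$ be its Shannon entropy.

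> **CHAINED PREDICTION**
>
> Set $\eta_j=\min\big\{\tfrac12,\;2^j\sqrt{\lambda/(T\,\Gamma(2^j))}\big\}$. In round $t$:
>
> 1. Find a distribution $\mu_t$ on chains that maximizes
> $$U_{t-1}(\mu)=\sum_{s<t}\mathbb E_\mu\Big[g_{J+1}(z_s)-\sum_{j=0}^J\eta_j\,d_j(z_s)^2\Big]+\sum_{j=0}^J\frac{\mathrm{Ent}(\mu^j)}{\eta_j}.$$
> 2. Play $a_t=\mathbb E_{\mu_t}[g_{J+1}]\in A$.

**Theorem 1 (main)** *If the game is learnable at rate $\varepsilon$, then on every sequence of $T$ outcomes*
$$R(\text{CHAINED PREDICTION})\le T\varepsilon(m)+12\,m\lambda+23\sum_{j=0}^J\sqrt{T\lambda\,\Gamma(2^j)} .$$

**Corollary 2** *Let $B\ge1$ and $p>1$. If the game is learnable at rate $(B/m)^{1/p}$, then*
$$V_T\le C_p\,T\,(B\lambda/T)^{1/(p+1)} .$$
*For $p=1$ the same bound holds with an extra factor $\log^{3/2}T$.*

**Theorem 3** *Let $B,p\ge1$ and $T\ge C_pB$. There is a game with at most $T$ outcomes that is learnable at rate $(B/m)^{1/p}$ and has*
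$$V_T\ge \frac{c\,T\,(B/T)^{1/(p+1)}}{\log^2T}.$$

Taking $p=1/(1-\alpha)$ gives the last two rows of the table. For the first row, use Theorem 1 with $m\approx\sqrt T$, and Theorem 3 with $B=p=1$.

**Theorem 4** *For every sufficiently large $T$ there is a market with finitely many assets and $O(\sqrt T)$ possible vectors of price relatives, all with entries in $[\frac12,1]$, that has both properties below. Regret is measured in log-wealth against the best constant rebalanced portfolio.*

1. *One algorithm has expected regret at most $C\log(t+1)$ for all $t\le T$ and all i.i.d. sources on these vectors.*
2. *Every algorithm has regret at least $c\sqrt T/\log^2T$ on some sequence of $T$ of these vectors.*

A *$\sigma$-smooth* adversary draws $z_t$ from an adaptively chosen distribution $P_t\le\nu/\sigma$, where the distribution $\nu$ is known to the player. The following is proved in Appendix B.

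**Theorem 5** *Suppose a game with any finite number of outcomes is learnable at rate $\varepsilon$. Then its minimax expected regret against $\sigma$-smooth adversaries is at most $5\Gamma(T)$ plus the bound of Theorem 1, with $K$ replaced by $T\lceil 8T/\sigma\rceil$.*

### 2.2 Running Time

There can be $e^{\Theta(m\lambda)}$ chains, and the sets $\mathcal G_k$ are found by solving convex programs of exponential size. Our upper bounds therefore concern regret only. The lower bounds hold regardless of running time.

## 3 Proof of Main Theorem

The proof has two parts. First we show that the algorithm competes with every chain, at a cost determined by the sizes of its links. Then we show that every sequence of outcomes admits a chain with small links that ends near the leader.

**Lemma 6** *Suppose $d_j$ takes at most $n_j$ values as the chain varies. Then for every chain,*
$$\sum_{t=1}^T\big[g_{J+1}(z_t)-a_t(z_t)\big]\le\sum_{j=0}^J\Big[\eta_j\sum_{t=1}^Td_j(z_t)^2+\frac{\log n_j}{\eta_j}\Big].$$

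**Proof:** Each $\mu_t^j$ gives positive mass to every possible value of $d_j$. Otherwise, mixing in a little of the uniform distribution would increase $U_{t-1}$, because entropy has infinite slope at zero. So $U_{t-1}$ is differentiable at $\mu_t$, and first-order optimality gives, for all $\mu$,
$$U_{t-1}(\mu)\le U_{t-1}(\mu_t)-\sum_j\frac{\mathrm{KL}(\mu^j\|\mu_t^j)}{\eta_j}.$$
Recall that $g_{J+1}=g_0+\sum_jd_j$, and that $g_0$ is the same in all chains. With every function evaluated at $z_t$,
$$\begin{aligned}
U_t(\mu)-U_{t-1}(\mu_t)&\le g_0+\sum_j\Big(\mathbb E_{\mu}[d_j-\eta_jd_j^2]-\frac{\mathrm{KL}(\mu^j\|\mu_t^j)}{\eta_j}\Big)\\
&\le g_0+\sum_j\frac1{\eta_j}\log\mathbb E_{\mu_t}e^{\eta_jd_j-\eta_j^2d_j^2}\\
&\le g_0+\sum_j\mathbb E_{\mu_t}d_j\;=\;a_t(z_t).
\end{aligned}$$
The second step is the Gibbs variational principle. The third uses $e^{x-x^2}\le1+x$ for $x\ge-\frac12$, and $\log(1+x)\le x$.

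Summing over $t$ gives $\sum_ta_t(z_t)\ge\max U_T-\max U_0$. Now evaluate $U_T$ at the point mass on the given chain, and use $\max U_0\le\sum_j(\log n_j)/\eta_j$. $\square$

Call a pair $(P,a)$ *good* if $P$ is the empirical distribution of $T$ outcomes, $a\in\mathcal H$, and $a\cdot P\ge\psi(P)-\varepsilon(m)$. There are finitely many good pairs.

**Lemma 7** *For each $1\le k\le m$ there is a set $\mathcal G_k\subseteq[0,1]^K$ with $|\mathcal G_k|\le e^{(k-1)\lambda}$ and the following property. For every good pair $(P,a)$, some $g\in\mathcal G_k$ satisfies*
$$\mathbb E_{z\sim P}|a(z)-g(z)|\le10\,\Gamma(k)/k .$$

**Proof:** [Theorem 1] Let $P$ be the empirical distribution of the sequence. By the learning guarantee for $P$, some $a\in\mathcal H$ makes $(P,a)$ good. This action earns at most $T\varepsilon(m)$ less than the leader.

Put $g_{J+1}=a$, and take $g_j\in\mathcal G_{2^j}$ from Lemma 7. Write $k=2^j$. Since $|d_j|\le1$ and $\Gamma(k)/k$ is nonincreasing,
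$$\sum_td_j(z_t)^2\le T\,\mathbb E_P|d_j|\le20\,T\,\Gamma(k)/k .$$
Also $\log n_j\le3k\lambda$, where for $j=J$ we use $|\mathcal H|\le K^m$. So the $j$th term in Lemma 6 is at most
$$\frac{20\,\eta_jT\,\Gamma(k)}k+\frac{3k\lambda}{\eta_j}\le23\sqrt{T\lambda\Gamma(k)}+6k\lambda .$$
Summing over $j$ proves the theorem. $\square$

**Proof:** [Corollary 2] We may assume $T>B\lambda$, since $V_T\le T$. Let $m$ be the largest power of two not exceeding $B^{1/(p+1)}(T/\lambda)^{p/(p+1)}$. Then $1\le m\le T$, and both $T\varepsilon(m)$ and $m\lambda$ are at most $2T(B\lambda/T)^{1/(p+1)}$.

For $p>1$ we have $\Gamma(k)\le C_pB^{1/p}k^{1-1/p}$. The sum in Theorem 1 is then dominated by a geometric series, and is at most $C_p\sqrt{T\varepsilon(m)\cdot m\lambda}$. For $p=1$, use $\Gamma(k)\le B(2+\log k)$ in each of the $J+1$ terms. $\square$

### 3.1 Proof of Lemma 7

Define the advantage of hindsight on i.i.d. outcomes by
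$$\gamma(k)=\max_{0\le t\le k}\;\sup_P\big[\mathbb E_P\,\psi(N_t)-t\psi(P)\big].$$
The lemma follows from two claims. The first says that a learnable game gives little advantage to hindsight.

**Claim 1** $\gamma(k)\le4\Gamma(k)$.

**Proof:** Let $1\le t\le2s$, and draw $z_1,\dots,z_t$ i.i.d. from $P$. Independently draw $s$ uniform indices from $[t]$, with replacement, and let $I$ be the set of indices drawn. Let $b$ be the output of $h_s$ on the corresponding $s$ outcomes.

Given $z_1,\dots,z_t$, the input of $h_s$ is an i.i.d. sample from $N_t/t$. Hence
$$\mathbb E\,\psi(N_t)\le t\varepsilon(s)+\mathbb E\sum_{i\notin I}b(z_i)+\mathbb E\sum_{i\in I}b(z_i).$$
Now condition on the indices instead. For $i\notin I$, the outcome $z_i$ is independent of $b$, so $\mathbb E\,b(z_i)\le\psi(P)$. The sum over $I$ is at most the best total payoff on $|I|\le s$ i.i.d. outcomes. Its mean is therefore at most $|I|\psi(P)+\gamma(s)$. This proves
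$$\gamma(2s)\le2s\,\varepsilon(s)+\gamma(s).$$
Choose $j\ge1$ with $2^{j-1}\le k\le2^j$. Since $\gamma(1)\le1$ and $\varepsilon$ is nonincreasing,
$$\gamma(k)\le1+2\sum_{i=0}^{j-1}2^i\varepsilon(2^i)\le1+4\sum_{s=1}^{2^{j-1}}\varepsilon(s)\le4\Gamma(k).\qquad\square$$

In particular, consider the player who applies the learning rule to the past in every round after the first. Against any i.i.d. source, this player's expected regret at time $t$ is at most $\Gamma(t)+\gamma(t)\le5\Gamma(t)$.

The second claim says that the payoffs of a near-leader are predictable. Let $\bar a$ denote $a$ with each entry rounded to the nearest multiple of $1/T$. Given $(P,a)$, draw $z_1,\dots,z_k$ i.i.d. from $P$ and set $y_i=\bar a(z_i)$. A *predictor* is a $[0,1]$-valued function $\pi(z_1,y_1,\dots,z_{k-1},y_{k-1};z_k)$. Its *error* is $\mathbb E|y_k-\pi|$.

**Claim 2** *There is a predictor whose error on every good pair is at most $2\gamma(k)/k+\varepsilon(m)+1/(2T)$.*

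**Proof:** The predictors form a finite-dimensional cube, and the error is convex and continuous on it. By the minimax theorem, it suffices to draw $(P,a)$ from an arbitrary prior on good pairs and bound the least average error $r$.

Let $M_i$ be a conditional median of $y_i$ given $z_1,\dots,z_k$ and $y_1,\dots,y_{i-1}$. The pairs $(z_i,y_i)$ are exchangeable, and $M_i$ does not use $y_i$. Hence $r\le\mathbb E|y_i-M_i|$ for each $i$.

Let $\xi_i\in\{\pm1\}$ be the sign of $y_i-M_i$. Because $M_i$ is a median, ties can be broken with fresh randomness so that $\xi_i$ is uniform given $z_1,\dots,z_k$, the earlier $y$'s and the earlier signs. Then $\mathbb E[\xi_iM_i]=0$. Moreover, the signs are i.i.d. uniform and independent of $(z_1,\dots,z_k)$. Therefore
$$kr\le\mathbb E\sum_i\xi_iy_i\le\mathbb E\sum_i\xi_i\,a(z_i)+\frac k{2T}.$$
Let $N^+$ count the outcomes $z_i$ with $\xi_i=1$. Since $a$ is an action,
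$$\sum_i\xi_i\,a(z_i)=2\,a\cdot N^+-\sum_ia(z_i)\le2\psi(N^+)-\sum_ia(z_i).$$

The signs may be correlated with $(P,a)$. However, $\psi(N^+)$ is a function of the signs and the outcomes alone, and these are independent of each other. So its mean is the same as if the signs were drawn afresh, which gives
$$\mathbb E\,\psi(N^+)\le\tfrac k2\,\mathbb E\,\psi(P)+\gamma(k).$$
Since the pair is good, $\mathbb E\sum_ia(z_i)\ge k\,\mathbb E\,\psi(P)-k\varepsilon(m)$. Combining these bounds gives $kr\le2\gamma(k)+k\varepsilon(m)+k/(2T)$. $\square$

**Proof:** [Lemma 7] Take $\pi$ from Claim 2. Let $\mathcal G_k$ consist of the functions $\pi(z_1,y_1,\dots,z_{k-1},y_{k-1};\,\cdot\,)$. There are at most $(K(T+1))^{k-1}$ of them. For each good pair, one of them does at least as well as the average. Its distance from $a$ in $L_1(P)$ is at most
$$\frac{2\gamma(k)}k+\varepsilon(m)+\frac1T\le\frac{10\,\Gamma(k)}k,$$
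by Claim 1 and $k\le m\le T$. $\square$

## 4 Proof of the Lower Bound

In this section we work with losses in $[0,1]$. The payoff is one minus the loss. Let $L\ge2^{20}$ be a multiple of $4$, and let $q=\lceil\log_2L\rceil$.

The basic game is a *ladder* with levels $1,\dots,L$. An outcome is a level $k$ together with a sign $s\in\{+,-\}$. At each level the player divides a budget of insurance among three events: the sign $+$, the sign $-$, and "some deeper level", written $\downarrow$. Formally, let
$$X=\{x\in\mathbb R_+^{\{+,-,\downarrow\}}:\|x\|_{q/(q-1)}\le1\}.$$
A pure action is $x=(x_1,\dots,x_L)\in X^L$, and its loss is
$$\ell_x(k,s)=(1-x_k(s))\prod_{i<k}(1-x_i(\downarrow)).$$

The idea is as follows. Against chance, a level that is rarely seen can be sacrificed to insure everything below it. An adversary prevents this by keeping all the old levels frequent while it reveals new signs one at a time.

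The leader is easy to compute. For $v\in\mathbb R_+^3$, Hölder's inequality gives
$$F(v)\triangleq\min_{x\in X}\sum_jv(j)(1-x(j))=\|v\|_1-\|v\|_q .$$
For $v\ne0$ the minimizer is $\chi_j(v)=(v(j)/\|v\|_q)^{q-1}$, and we fix $\chi(0)\in X$ arbitrarily. The function $F$ is nondecreasing and 1-Lipschitz in each coordinate. Given weights $N$ on the outcomes, define
$$R_{L+1}=0,\qquad v_k=\big(N(k,+),\,N(k,-),\,R_{k+1}\big),\qquad R_k=F(v_k).\tag{1}$$
By backward induction, the least total loss is $\Phi(N)=R_1$, and it is attained by $x_k=\chi(v_k)$. We write $\ell^N$ for the loss vector of this leader.

### 4.1 The ladder against chance

The key property of the ladder is that its leader is stable. The following lemma is proved in Appendix A.

**Lemma 8** *Let $N$ be an integer vector of total mass $n$, supported on levels $1,\dots,h$. Suppose each of these levels has mass at least $M\ge16q$. Then*
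$$\sum_{z:\,N(z)\ge1}N(z)\big[\ell^{N-e_z}(z)-\ell^N(z)\big]\le Cq\log(1+n/M).$$

**Lemma 9** *Suppose $P$ gives probability at least $L^{-3}$ to every level. From $n\ge0$ samples one can find, without knowing $P$, an action with expected loss at most $\Phi(P)+Cq^2/(n+1)$.*

**Proof:** By adjusting $C$, we may assume that we have two independent samples, each of size $n\ge1$. Write $P_k$ for the probability of level $k$.

The first sample determines a depth $h$. If $n\ge L^4$, set $h=L$. Otherwise let $h+1$ be the first level seen fewer than $200q$ times, with $h=L$ if there is none. Put $M=\frac12\max\{100q,\,nL^{-3}\}$. By Chernoff bounds, with probability at least $1-1/n$,
$$nP_k\ge2M\ \text{ for all }k\le h,\qquad\text{and}\qquad nP_{h+1}\le400q\ \text{ if }h<L.$$
Condition on a first sample with these properties.

From the second sample, discard the outcomes deeper than level $h$. On levels $1,\dots,h$, use the leader of what remains. If $h<L$, put $x_{h+1}(\downarrow)=1$. Then level $h+1$ contributes at most $400q/n$ to the expected loss, and deeper levels contribute nothing.

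To bound the contribution of levels $1,\dots,h$, add one fresh outcome to the second sample. Let $N$ count those of the $n+1$ outcomes that lie on these levels. By symmetry, the contribution equals
$$\frac1{n+1}\,\mathbb E\sum_zN(z)\,\ell^{N-e_z}(z).$$
Except with probability $Le^{-M/4}\le1/n$, each of the $h$ levels has count at least $M$. In that case Lemma 8 bounds the sum by $\Phi(N)+Cq\log(1+4L^3)$. Finally, $\mathbb E\,\Phi(N)\le(n+1)\Phi(P)$, by comparison with the best action for $P$. The two failure events add at most $2/n$. $\square$

To remove the hypothesis on $P$, we blur the losses:
$$\tilde\ell_x(z)=(1-L^{-2})\,\ell_x(z)+\frac{L^{-2}}{2L}\sum_{z'}\ell_x(z').$$
Then $\tilde\ell_x\cdot P=\ell_x\cdot\tilde P$, where $\tilde P$ mixes $P$ with the uniform distribution at weight $L^{-2}$. A sample from $P$ can be turned into a sample from $\tilde P$, and $\tilde P$ satisfies the hypothesis of Lemma 9. So the *blurred ladder* is learnable at rate $Cq^2/(n+1)$.

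The game $\mathcal L(L,g)$ consists of $g$ blurred ladders and a fallback. Its $2gL$ outcomes are pairs $(i,z)$, where $i\in[g]$ and $z$ is an outcome of the ladder. A pure action consists of ladder actions $x^1,\dots,x^g$ and a number $\beta\in[0,1]$. Its loss on $(i,z)$ is
$$(1-\beta)^2/L+\beta^2\,\tilde\ell_{x^i}(z).$$

**Lemma 10** *For an absolute constant $C_1\ge1$, the game $\mathcal L(L,g)$ is learnable at rate $\min\{1/L,\;C_1gq^2/n\}$.*

**Proof:** The choice $\beta=0$ has loss $1/L$, which gives the first bound. For the second, we may again use two samples of size $n$.

Use the first sample to learn each ladder separately. If ladder $i$ has probability $w_i$ and receives $n_i$ outcomes, then $w_i\,\mathbb E[1/(n_i+1)]\le1/(n+1)$. Let $r$ be the mean of $\tilde\ell_{x^i}(z)$ under the source for the learned actions, and let $r^*$ be its least possible value. It follows that $\mathbb E\,r-r^*\le Cgq^2/n$.

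Put $u=1/L$ and $\beta_r=u/(u+r)$. The expected loss of a choice $\beta$ is
$$\frac{ur}{u+r}+(u+r)(\beta-\beta_r)^2 .$$
The first term is increasing and 1-Lipschitz in $r$, and its value at $r^*$ is the optimal loss of the game.

Estimate $r$ by the mean $\hat r$ on the second sample, and take $\beta=\beta_{\hat r}$. The second term is then at most $(\hat r-r)^2/(u+r)$. Given the first sample, $\hat r$ has variance at most $r/n$, so this term has mean at most $1/n$. $\square$

### 4.2 The ladder against an adversary

**Lemma 11** *In $\mathcal L(L,g)$ we have $V_T\ge T/(11L)$ for every $T\le gL^2/8$.*

**Proof:** Nature spends $L^2/8$ rounds on each ladder in turn. Within a ladder she sets $s_1=\dots=s_{L/2}=+$ and starts a counter at $j=L/2+1$. In each round she draws $k$ uniformly from $\{1,\dots,j\}$.

- If $k<j$, she plays $(k,s_k)$.
- If $k=j$, she draws a fresh uniform sign $s_j$, plays $(j,s_j)$, and increases $j$.

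Once $j=L+1$ the ladder is *finished*, and she plays $(1,+)$ for the rest of its rounds.

In hindsight, take $\beta=1$ and $x_k(s_k)=1$ at every level, filling in undrawn signs arbitrarily. This action has loss at most $L^{-2}$ in every round.

Consider a round in which the current ladder is unfinished. The conditional law of the outcome is $N/j$, where $N$ has weight $1$ on $(k,s_k)$ for $k<j$, and weight $\frac12$ on each of $(j,\pm)$. In recursion (1),
$$R_j=1-2^{1/q-1}\in[0.4,\,0.5].$$
For $k<j$,
$$R_k=1+R_{k+1}-(1+R_{k+1}^q)^{1/q}\in\big[R_{k+1}-R_{k+1}^q/q,\;R_{k+1}\big].$$
Hence $R_1\ge0.4-L2^{-q}/q\ge\frac13$. So every ladder action has conditional expected loss at least $1/(3L)$, and at least $1/(4L)$ after blurring. Whatever $\beta$ is, the player's conditional expected loss is at least
$$\min_\beta\Big[\frac{(1-\beta)^2}L+\frac{\beta^2}{4L}\Big]=\frac1{5L}.$$

The counter increases with probability at most $2/L$ in each round. Its expected total increase on one ladder is thus at most $L/4$, while finishing requires an increase of $L/2$. By Markov's inequality, in any given round the current ladder is unfinished with probability at least $\frac12$. The expected regret is therefore at least $T\big(\frac1{10L}-\frac1{L^2}\big)\ge\frac T{11L}$. $\square$

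**Proof:** [Theorem 3] Let $L$ be the least multiple of $4$ with $BL^{p+1}\ge8T$, and let $g=\lceil BL^{p-1}\rceil$. If $C_p$ is large enough, then
$$\max\{2^{20},2^{p+6}\}\le L\le2(8T/B)^{1/(p+1)}.$$
The number of outcomes is $2gL\le4BL^p\le2^{p+6}T/L\le T$.

Divide the losses of $\mathcal L(L,g)$ by $2C_1q^2$. By Lemma 10, the resulting game is learnable at rate
$$\min\Big\{\frac1L,\frac{BL^{p-1}}n\Big\}\le\Big(\frac1L\Big)^{1-1/p}\Big(\frac{BL^{p-1}}n\Big)^{1/p}=\Big(\frac Bn\Big)^{1/p}.$$
Since $T\le gL^2/8$, Lemma 11 gives $V_T\ge T/(22C_1q^2L)$. This is the stated bound. $\square$

## 5 Application to Universal Portfolio Management

We turn a single blurred ladder into a market. Each outcome $z$ is a kind of trading day. Each ladder action $x$ is an asset, with price relative $e^{-\tilde\ell_x(z)/\kappa}$ on such a day. Diversification could create new strategies, but for a suitable $\kappa$ it brings no gain.

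**Lemma 12** *Let $\kappa=Cq^2$ with $C$ large enough. For every distribution $P$ on days, no portfolio has a larger expected log-return than the best single asset.*

**Proof:** On positive vectors, $\Phi$ is concave and smooth, and $\nabla\Phi(u)=\ell^u$. Let $\mathcal D$ be the convex set of positive probability vectors that give mass at least $L^{-3}$ to each level.

For rational $u\in\mathcal D$, apply Lemma 8 to integer multiples $N=nu$ with $M=nL^{-3}$, and let $n\to\infty$. The leader does not change when its weights are scaled, so
$$-\sum_zu(z)\,\partial_z^2\Phi(u)\le\kappa .$$
By continuity this holds on all of $\mathcal D$. Thus the positive semidefinite matrix $-\mathrm{diag}(u)^{1/2}\,\nabla^2\Phi(u)\,\mathrm{diag}(u)^{1/2}$ has trace at most $\kappa$, and hence all its eigenvalues are at most $\kappa$. Equivalently, $\Phi(u)+\kappa\sum_zu(z)\log u(z)$ is convex on $\mathcal D$.

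Let $x^*$ be the leader for $\tilde P$. For every asset $x$ and every distribution $Q$, this convexity gives
$$(\tilde\ell_{x^*}-\tilde\ell_x)\cdot Q\le\ell^{\tilde P}\cdot\tilde Q-\Phi(\tilde Q)\le\kappa\,\mathrm{KL}(\tilde Q\|\tilde P)\le\kappa\,\mathrm{KL}(Q\|P).$$
By the Gibbs variational principle, $\mathbb E_P\,e^{(\tilde\ell_{x^*}-\tilde\ell_x)/\kappa}\le1$. In words, the return of any asset divided by the return of $x^*$ has mean at most one. The same then holds for any portfolio, and Jensen's inequality finishes the proof. $\square$

**Proof:** [Theorem 4] Let $L$ be the least multiple of $4$ with $L^2\ge8T$. There are $2L=O(\sqrt T)$ kinds of day, and all price relatives lie in $[\frac12,1]$. Keep a finite set of assets with two properties:

- It contains the $2^L$ actions that fully insure one sign at each level.
- It approximates every vector $\tilde\ell_x$ to within $1/T$ in each coordinate.

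The blurred ladder with losses divided by $\kappa$ is learnable at rate $C/n$. By the remark after Claim 1, its expected i.i.d. regret is at most $C\log(t+1)$. Replace each mixed action by the corresponding portfolio of approximating assets. By concavity of the logarithm, this costs at most $1/T$ per day. By Lemma 12, applied to the empirical distribution, no constant rebalanced portfolio beats the best ladder action in hindsight. This proves part 1.

For part 2, use the adversary of Lemma 11 on one ladder. While the ladder is unfinished, Lemma 12 shows that every portfolio has conditional expected log-return at most $-1/(4L\kappa)$. Afterwards its log-return is at most $0$. In hindsight, some retained asset has log-return at least $-1/(L^2\kappa)$ on every day. The expected regret is therefore at least $T/(11L\kappa)\ge c\sqrt T/\log^2T$. $\square$

Theorem 4 is consistent with the logarithmic bounds of [Cov91, AH05], because those bounds grow linearly with the number of assets.

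## 6 Conclusions

For bounded games with finitely many outcomes, passing from chance to an adversary raises the exponent of the sample complexity by at most one, apart from logarithmic factors. For every exponent $p\ge1$, some games lose this much.

Three questions remain open. We have not determined the exact logarithmic factors, and our lower bound uses only $K\le T$. We do not know whether the conversion can run in time polynomial in $K$ and $T$, given the learning rule as an oracle. We also do not know whether the gap in Theorem 4 can occur with polynomially many assets.

## A Proof of Lemma 8

Let $v_i$, $R_i$ and $x_i=\chi(v_i)$ be given by (1) for $N$. All sums over $i$ run over $1,\dots,h$. For $j\in\{+,-,\downarrow\}$, let $x_i'(j)$ be the value of $\chi_j$ after coordinate $j$ of $v_i$ is lowered to $\max\{v_i(j)-1,0\}$. The function $\chi_j$ is nondecreasing in coordinate $j$. Define
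$$\delta_i(j)=x_i(j)-x_i'(j)\ge0,\qquad D_i=\sum_jv_i(j)\,\delta_i(j),\qquad W_i=\prod_{i'<i}(1-x'_{i'}(\downarrow)).$$

**Claim 3** *The left side of Lemma 8 is at most $\sum_iW_iD_i$.*

**Proof:** Remove one copy of $z=(k,s)$. This lowers coordinate $s$ of $v_k$ by one. For $i<k$ it lowers only the last coordinate of $v_i$, and by at most one. Hence $\ell^{N-e_z}(z)\le W_k(1-x_k'(s))$. Exchanging the factors one at a time gives
$$\ell^{N-e_z}(z)-\ell^N(z)\le W_k\delta_k(s)+\sum_{i<k}W_i\,\delta_i(\downarrow)\Big[(1-x_k(s))\prod_{i<i'<k}(1-x_{i'}(\downarrow))\Big].$$
Multiply by $N(z)$ and sum over $z$. For fixed $i$, the bracketed terms, weighted by $N(z)$, add up to $R_{i+1}=v_i(\downarrow)$. $\square$

Let $b_i$ be the largest coordinate of $v_i$, so that $b_i\ge M/2\ge8q$. Call level $i$ *split* if both $v_i(+)$ and $v_i(-)$ are at least $b_i/2$, and let $S_i$ be the indicator of this event. Put
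$$\rho_i=4x_i'(\downarrow)+2^{1-q}.$$
Since $W_ix_i'(\downarrow)=W_i-W_{i+1}$ and $2^q\ge L$,
$$\sum_iW_i\rho_i\le6.\tag{2}$$

**Claim 4** *We have $x_i(\downarrow)\le\rho_i$ and $D_i\le5q(2\rho_i+S_i)$.*

**Proof:** We drop the index $i$. We first show that
$$x(\downarrow)\le(v(\downarrow)/b)^{q-1}\le\rho.\tag{3}$$
The first inequality holds because $\|v\|_q\ge b$. The second is clear if $v(\downarrow)<b/2$. Otherwise $v(\downarrow)\ge4q$, and
$$x'(\downarrow)\ge\Big(\frac{v(\downarrow)-1}{3^{1/q}\,b}\Big)^{q-1}\ge\frac13\cdot\frac34\Big(\frac{v(\downarrow)}b\Big)^{q-1}.$$

Next let $\theta b$ be the second largest coordinate of $v$. Suppose coordinate $j$ has value $y$, and the $q$th powers of the other two coordinates sum to $Y$. Then
$$\frac{\partial\chi_j}{\partial y}=\frac{(q-1)\,y^{q-2}\,Y}{(y^q+Y)^{2-1/q}}.$$
For each of the two smaller coordinates, this derivative is at most $q\,y^{q-2}/b^{q-1}$. So each of them contributes at most $q\theta^{q-1}$ to $D$. For the largest coordinate, the derivative is at most $qY/y^{q+1}$, where $Y\le2(\theta b)^q$ and $y\ge b-1$. Its contribution is at most $2q\theta^q(1-1/b)^{-(q+1)}\le3q\theta^q$. Thus $D\le5q\theta^{q-1}$.

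Finally, $\theta b\le\max\{v(\downarrow),\min(v(+),v(-))\}$. By (3), $\theta^{q-1}\le\rho+2^{1-q}+S\le2\rho+S$. $\square$

**Claim 5** $\sum_iW_iS_i\le C\log(1+n/M)$.

**Proof:** Let $\varphi_i=\log(1+R_i/M)$ and $\bar\varphi=\log(1+n/M)$, so that $0\le\varphi_i\le\bar\varphi$. We have
$$R_i=\sum_{s=\pm}v_i(s)(1-x_i(s))+(1-x_i(\downarrow))R_{i+1}.$$
By Hölder's inequality, $x_i(+)+x_i(-)\le2^{1/q}\le\frac32$. So at a split level the first sum is at least $b_i/4$. Also $M+R_{i+1}\le3b_i$. With $c_0=\log\frac{13}{12}$, concavity of the logarithm gives
$$\varphi_i\ge c_0S_i+\log\Big(1+(1-x_i(\downarrow))\frac{R_{i+1}}M\Big)\ge c_0S_i+(1-x_i(\downarrow))\,\varphi_{i+1}.$$
By Claim 4, it follows that $c_0S_i\le\varphi_i-\varphi_{i+1}+\rho_i\bar\varphi$.

The weights $W_i$ are nonincreasing and $W_1=1$, so summation by parts gives $\sum_iW_i(\varphi_i-\varphi_{i+1})\le\varphi_1$. Together with (2), this yields $c_0\sum_iW_iS_i\le7\bar\varphi$. $\square$

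Lemma 8 is trivial for $h=0$. For $h\ge1$ we have $n\ge M$, and the lemma follows from (2) and Claims 3–5.

## B Proof of Theorem 5

The value of the smoothed game is $E_0(0)$, where $E_T=\psi$ and
$$\begin{aligned}
E_{t-1}(N)&=\min_{a\in A}\max_{P\le\nu/\sigma}\mathbb E_{z\sim P}\big[E_t(N+e_z)-a(z)\big]\\
&=\max_{P\le\nu/\sigma}\big(\mathbb E_{z\sim P}E_t(N+e_z)-\psi(P)\big).
\end{aligned}$$
The second equality is the minimax theorem, used as in [AABR09]. So the value equals $\mathbb E[\psi(N_T)-\sum_t\psi(P_t)]$ for some $\sigma$-smooth process in which $P_t$ is a function of $N_{t-1}$.

We generate this process as follows. For each round, draw in advance an independent pool of $\lceil8T/\sigma\rceil$ i.i.d. outcomes from $\nu$. In round $t$, accept each member $z$ of that round's pool independently with probability $\sigma P_t(z)/\nu(z)$. Given the past outcomes and the number of acceptances, the accepted members are i.i.d. from $P_t$.

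If at least $T$ members are accepted, let $Q_t$ be the empirical distribution of the first $T$. Otherwise declare a failure and put $Q_t=P_t$. By a Chernoff bound, a round fails with probability at most $e^{-3T}$. Finally draw $z_t$ from $Q_t$. The outcomes then have the required law, and
$$\mathbb E\,\psi(Q_t)\le\mathbb E\,\psi(P_t)+\gamma(T)/T.$$

Now consider an auxiliary player who sees all the pools. This player runs CHAINED PREDICTION on the game restricted to their union, and plays arbitrarily once an outcome falls outside it. The restricted game has at most $T\lceil8T/\sigma\rceil$ outcomes and is learnable at rate $\varepsilon$. Let $\bar R$ be the bound of Theorem 1 for this number of outcomes.

If no round fails, the auxiliary player's regret is at most $\bar R$. So its expected regret is at most $\bar R+T^2e^{-3T}\le\bar R+1$. Its expected payoff in round $t$ is at most $\mathbb E\,\psi(Q_t)$. By Claim 1,
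$$\mathbb E\Big[\psi(N_T)-\sum_t\psi(P_t)\Big]\le\bar R+1+\gamma(T)\le\bar R+5\Gamma(T).\qquad\square$$
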